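# Complementarity problems that are monotone in unknown coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $(f,g)$ be a relatively monotone pair, with $g$ a diffeomorphism preserving the nonnegative orthant. Its generalized complementarity problem has the same solutions as the nonlinear complementarity problem for $F=g'^{\,T}f$. We ask whether it can be solved efficiently from $F$ alone, and show that in general it cannot. We construct smooth, relatively strongly monotone pairs on $\mathbb R^n$ whose condition numbers and derivative bounds are independent of $n$. Fischer–Burmeister descent using $f$ and $g$ solves them at a dimension-free linear rate. Every randomized method using $F$ and all its derivatives needs $e^{\Omega(n)}$ evaluations to reach a fixed accuracy.

The obstruction is the variation of the skew-symmetric part of the Jacobian of $f\circ g^{-1}$. Suppose this part is constant, $g$ has bounded distortion and second derivative, and the feasible set and its image under $g$ are convex. We give a method using only $F$ and $F'$ whose gap is $O(1/k)$ on bounded sets. It converges linearly if the underlying problem is strongly monotone, or is affine on a polytope with a unique solution. We also obtain a dimension-free evaluation bound for strongly monotone games on bounded sets, with a fixed number of players who change coordinates separately.

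## 1 Introduction

Let $f,g:\mathbb R^n\to\mathbb R^n$ be continuously differentiable. The generalized complementarity problem GCP$(f,g)$ asks for a point $x$ with
$$f(x)\ge0,\qquad g(x)\ge0,\qquad \langle f(x),g(x)\rangle=0. \tag{1.1}$$
When $g$ is the identity, this is the nonlinear complementarity problem NCP$(f)$. The pair is *relatively monotone* if $\langle f(x)-f(y),g(x)-g(y)\rangle\ge0$ for all $x,y$. For bijective $g$, this means that $h=f\circ g^{-1}$ is monotone.

Tawhid, Gu and Tran (2018) solved relatively monotone problems by descent on Fischer–Burmeister merit functions, assuming nonsingular $g'$ and bounded level sets. Their direction needs no derivative of $f$, but it needs $g$ and the inverse of its Jacobian.

If $g$ is a diffeomorphism mapping $\mathbb R^n_+$ onto itself, then (1.1) has the same solutions as NCP$(F)$, where
$$F(x)=g'(x)^Tf(x)=g'(x)^Th(g(x)). \tag{1.2}$$
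This is the rule by which gradients and marginal costs transform under a change of variables. It usually destroys monotonicity. We study whether the problem remains tractable when only $F$ is available. We allow any nonempty closed convex feasible set $X$, and write VI$(F,X)$ for the problem of finding $x\in X$ with $\langle F(x),y-x\rangle\ge0$ for all $y\in X$.

### 1.1 Example applications

#### 1.1.1 Hidden convex programs

If $h=\nabla\varphi$ with $\varphi$ convex, then $F=\nabla(\varphi\circ g)$. Projected gradient descent converges globally, at dimension-free rates, without access to $g$. Fatkhullin, He and Hu (2025) develop this theory and describe applications to control, revenue management and reinforcement learning.

#### 1.1.2 Parametrized games

Suppose the players of a monotone game control their strategies through nonlinear parametrizations. Their gradients then have the form (1.2). Gradient descent-ascent can cycle when the underlying game is bilinear (Vlatakis-Gkaragkounis et al. 2019). Gradient methods do converge for certain two-player zero-sum classes (Vlatakis-Gkaragkounis et al. 2021; Kalogiannis et al. 2025).

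### 1.2 Motivation and outline

The methods known to us for general monotone $h$ use $g$ or its Jacobian, as the method of Tawhid et al. does; see Mladenovic et al. (2022), Sakos et al. (2023) and D'Orazio et al. (2025). For linear complementarity problems, an unknown positive diagonal scaling can be handled in polynomial time (E.-Nagy and Végh 2026). This fact and hidden convexity suggest that knowledge of $g$ might always be dispensable.

We show that the answer depends on the oscillation $\eta$ of the skew-symmetric part of $h'$. Throughout, $g(X)$ is convex, $g''$ and $h'$ are bounded, $\kappa$ bounds $g'$ and its inverse, and $\mu$ is the monotonicity modulus of $h$.

1. **In general, $g$ is indispensable** (Theorem 5.1). There are problems with $\mu>0$ and all constants independent of $n$ that need $e^{\Omega(n)}$ evaluations of $F$ and its derivatives. Given $f$ and $g$, the method of Tawhid et al. solves them to accuracy $\varepsilon$ in $O(\log(1/\varepsilon))$ iterations. A GCP can thus be exponentially easier than the equivalent NCP.

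2. **For small $\eta$, it is not needed** (Theorem 4.1). A method using only $F$, $F'$ and bounds on the constants converges at a dimension-free linear rate when $\mu>0$ and $\kappa^2\eta/\mu\le1/4$. If $\eta=0$ and $X$ is bounded, its gap is $O(1/k)$ even for $\mu=0$. If, in addition, the solution is unique and an error bound holds, convergence is again linear.

3. **Games escape the lower bound** (Theorem 4.2). Suppose $\mu>0$, $X$ is bounded, and each of a fixed number of players changes only their own variables. Then the number of evaluations can be bounded independently of $n$, whatever $\eta$ is. Our bound is exponential in a power of $1/\varepsilon$.

The algorithm rests on the fact that the skew-symmetric part of $F'$ contains no second derivative of $g$. Its update is a constrained relative of competitive gradient descent (Schäfer and Anandkumar 2019) and competitive gradient optimization (Vyas et al. 2023). The skew part is also used by Balduzzi et al. (2018). What is new is the convergence theory under an unknown change of variables. The comparison point in Lemma 4.1 is the one used for hidden convexity by Fatkhullin et al. (2025).

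The lower bound starts from the hidden path idea of Hirsch, Papadimitriou and Vavasis (1989), developed for the Euclidean norm by Rubinstein (2016). Hiding random directions is also standard (Nemirovski and Yudin 1983; Woodworth and Srebro 2016). The new step is Proposition 5.1. It disguises a strongly monotone problem as an essentially arbitrary smooth vector field.

Section 2 contains preliminaries. Section 3 introduces the merit function, Section 4 gives the algorithms, and Section 5 constructs the hard problems.

### 1.3 Examples with $\eta=0$

**Example 1.** Let $h(z)=Mz+q$ with $M$ positive semidefinite, not necessarily symmetric. This covers monotone linear complementarity problems and the optimality conditions of linear and convex quadratic programs.

**Example 2.** Let $h(z)=\nabla\varphi(z)+Bz$, with $\varphi$ convex and $B^T=-B$. This covers convex minimization, bilinearly coupled saddle problems, and pairwise zero-sum polymatrix games with any number of players.

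In both examples, $g$ may mix all the variables.

## 2 Preliminaries

We use the Euclidean norm and the induced norms on linear and multilinear maps. The Jacobian of $g$ is $g'$, and $\operatorname{skew}M=(M-M^T)/2$. The projection onto $Z$ is $P_Z$.

**Definition 2.1.** A pair $(f,g)$ satisfying (1.2) is a *monotone representation* of $F$ on $X$, with constants $\kappa\ge1$, $\gamma\ge0$, $L>0$ and $0\le\mu\le L$, if:

(a) $g$ is a $C^2$ diffeomorphism of $\mathbb R^n$ with $\|g'\|\le\kappa$, $\|g'^{-1}\|\le\kappa$ and $\|g''\|\le\gamma$;

(b) $Z=g(X)$ is convex;

(c) $h=f\circ g^{-1}$ is $C^1$, with $\|h'(z)\|\le L$ and $\langle h'(z)u,u\rangle\ge\mu\|u\|^2$ for $z\in Z$ and $u\in\mathbb R^n$.

For such a pair, put
$$A(x)=\operatorname{skew}F'(x),\qquad B(z)=\operatorname{skew}h'(z),\qquad \eta=\sup_{z,w\in Z}\|B(z)-B(w)\|.$$
A representation is fixed until Section 5.

**Lemma 2.1.** A point $x$ solves VI$(F,X)$ if and only if $g(x)$ solves VI$(h,Z)$. In particular, NCP$(F)$ and GCP$(f,g)$ have the same solutions when $X=Z=\mathbb R^n_+$. Moreover,
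$$F'=g'^{\,T}(h'\circ g)\,g'+\sum_i f_i\,g_i'',\qquad A=g'^{\,T}(B\circ g)\,g'. \tag{2.1}$$

*Proof.* Let $x$ solve VI$(F,X)$, let $z=g(x)$, and take $w\in Z$. The curve $g^{-1}(z+s(w-z))$, $0\le s\le1$, lies in $X$. Differentiating at $s=0$ gives
$$0\le\langle F(x),g'(x)^{-1}(w-z)\rangle=\langle h(z),w-z\rangle.$$
The converse follows from the curves $g(x+s(y-x))$. Differentiating (1.2) gives (2.1), since each Hessian $g_i''$ is symmetric. ∎

We need the following known facts.

**Proposition 2.1.**

(a) If $h$ is $L$-Lipschitz and $\mu$-strongly monotone on $\mathbb R^n$, with $\mu>0$, then the solution of NCP$(h)$ satisfies $\|z-z^*\|\le\mu^{-1}(1+L)\|\min(z,h(z))\|$ for all $z$ (Facchinei and Pang 2003).

(b) Suppose $h$ is affine, $Z$ is a polytope, and VI$(h,Z)$ has a unique solution $z^*$. Then there is $\theta>0$ such that
$$\|z-z^*\|\le\theta\,\|z-P_Z(z-h(z)/L)\|\qquad(z\in Z). \tag{2.2}$$
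This is the local error bound of Robinson (1981), extended to $Z$ by compactness.

(c) The Fischer–Burmeister function $\phi(a,b)=a+b-\sqrt{a^2+b^2}$ satisfies $|\phi(a,b)|\ge(2-\sqrt2)\,|\min(a,b)|$ (Tseng 1996).

(d) If $w$ is uniform on the unit sphere of $\mathbb R^n$, $\|u\|\le1$ and $s>0$, then $\Pr(|\langle w,u\rangle|\ge s)\le2e^{-ns^2/2}$.

## 3 The merit function

For $u,z\in Z$ and $x\in X$, define
$$\Phi_u(z)=\int_0^1\langle h(u+s(z-u)),z-u\rangle\,ds,\qquad \Psi(x)=\sup_{u\in Z}\Phi_u(g(x)).$$
For $h=\nabla\varphi$, the function $\Psi$ is the optimality gap. For a bilinear zero-sum game it is the duality gap. The algorithm never evaluates it.

**Lemma 3.1.** With $e=z-u$,
$$\langle h(u),e\rangle+\tfrac\mu2\|e\|^2\le\Phi_u(z)\le\langle h(z),e\rangle-\tfrac\mu2\|e\|^2. \tag{3.1}$$
Moreover, $\Psi(x)\ge0$, with equality if and only if $x$ solves VI$(F,X)$.

*Proof.* Monotonicity places the integrand between $\langle h(u),e\rangle+\mu s\|e\|^2$ and $\langle h(z),e\rangle-\mu(1-s)\|e\|^2$. This gives (3.1).

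Let $z=g(x)$. The choice $u=z$ shows that $\Psi(x)\ge0$. The upper bound in (3.1) shows that $\Psi$ vanishes at solutions. Conversely, if $\Psi(x)=0$, then $\langle h(u),u-z\rangle\ge0$ for all $u\in Z$. Take $u=z+s(w-z)$, divide by $s$, and let $s\downarrow0$. Then $z$ solves VI$(h,Z)$. ∎

**Lemma 3.2.** If $u,z,z+\Delta\in Z$ and $e=z-u$, then
$$\Phi_u(z+\Delta)-\Phi_u(z)\le\langle h(z)-B(z)e,\Delta\rangle+\eta\|e\|\|\Delta\|+\tfrac L2\|\Delta\|^2.$$

*Proof.* Differentiate under the integral, use $h'^{\,T}=h'-2B$, and integrate the derivative of $s\,h(u+se)$. This gives
$$\nabla\Phi_u(z)=h(z)-\bar B(z)e,\qquad \bar B(z)=\int_0^12s\,B(u+se)\,ds.$$
Since $\bar B$ is skew-symmetric,
$$\Phi_u(z+\Delta)-\Phi_u(z)=\int_0^1\langle h(z+t\Delta)-\bar B(z+t\Delta)e,\Delta\rangle\,dt.$$
Finally, $\bar B(z+t\Delta)$ is an average of values of $B$ on $Z$, so it is within $\eta$ of $B(z)$. ∎

## 4 Algorithms that do not use the representation

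### 4.1 A skew-preconditioned algorithm

**Algorithm 4.1.**

*Step 0.* Choose $x^0\in X$, $\lambda>0$ and numbers $\tau_k\ge1$. Set $k=0$.

*Step 1.* Compute $F(x^k)$ and $A(x^k)$.

*Step 2.* Find $x^{k+1}\in X$ such that
$$\big\langle F(x^k)+(\lambda I+\tau_kA(x^k))(x^{k+1}-x^k),\ y-x^{k+1}\big\rangle\ge0\qquad(y\in X). \tag{4.1}$$

*Step 3.* Increase $k$ by one and return to Step 1.

The matrix in (4.1) is positive definite, so Step 2 has a unique solution. On the orthant it is a linear complementarity problem. When $F$ is a gradient, it is a projected gradient step. Write $z^k=g(x^k)$.

**Lemma 4.1.** Let $u\in Z$, $\|z^k-u\|\le D$ and $\|h(z^k)\|\le G$. Suppose that $\eta\tau_k\le\lambda$ and
$$\lambda\ge2\kappa^2(L+\gamma G+\gamma LD). \tag{4.2}$$
Then
$$\Phi_u(z^{k+1})\le\Big(1-\frac1{\tau_k}\Big)\Phi_u(z^k)+\Big(\frac{2\lambda\kappa^2}{\tau_k^2}-\frac{\mu}{2\tau_k}\Big)\|z^k-u\|^2. \tag{4.3}$$

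*Proof.* Drop the index $k$. Write $J=g'(x)$, $h=h(z)$, $B=B(z)$, $e=z-u$, $d=x^{k+1}-x$ and $s=\|d\|$.

The point $y=g^{-1}(z-e/\tau)$ belongs to $X$. Put $p=y-x$ and $P=\kappa\|e\|/\tau$. Then
$$\|p\|\le P,\qquad Jp=-e/\tau+\xi,\qquad\|\xi\|\le\tfrac\gamma2P^2.$$
By (2.1), inequality (4.1) at $y$ reads
$$\langle h+\tau BJd,\ -e/\tau+\xi-Jd\rangle+\lambda\langle d,p-d\rangle\ge0.$$
Since $B$ is skew-symmetric and $\|B\|\le L$, it follows that
$$\langle h-Be,Jd\rangle\le-\frac{\langle h,e\rangle}{\tau}+\frac\gamma2(G+\tau L\kappa s)P^2+\lambda sP-\lambda s^2.$$

The increment $\Delta=z^{k+1}-z$ satisfies $\|\Delta\|\le\kappa s$ and $\|\Delta-Jd\|\le\gamma s^2/2$. Lemma 3.2 therefore gives
$$\Phi_u(z^{k+1})-\Phi_u(z)\le\langle h-Be,Jd\rangle+\tfrac12(\gamma G+\gamma LD+L\kappa^2)s^2+\eta\tau sP.$$
Combine the last two inequalities, using $\tau P\le\kappa D$, $\eta\tau\le\lambda$ and (4.2):
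$$\Phi_u(z^{k+1})-\Phi_u(z)\le-\frac{\langle h,e\rangle}\tau+\lambda\Big(-\frac34s^2+\frac94sP+\frac14P^2\Big).$$
The maximum of the bracket over $s$ is $31P^2/16\le2P^2$. The upper bound in (3.1) now gives (4.3). ∎

**Theorem 4.1.** Let $F$ have a monotone representation on $X$. In each case below, let $\lambda$ satisfy (4.2) with the stated $D$ and $G$.

(a) Suppose $\operatorname{diam}Z\le D$ and $\|h\|\le G$ on $Z$. Take $\tau_k=(k+2)/2$. Then
$$\Psi(x^k)\le\frac{8\lambda\kappa^2D^2}{k+1}$$
for every $k\ge1$ with $(k+1)\eta\le2\lambda$. If $\eta=0$, this holds for all $k\ge1$.

(b) Suppose $\mu>0$ and $\kappa^2\eta\le\mu/4$, with $X$ possibly unbounded. Let $x^*$ be the unique solution, and put
$$z^*=g(x^*),\qquad D=\sqrt{2\Phi_{z^*}(z^0)/\mu},\qquad G=\|h(z^*)\|+LD.$$
Take $\tau_k=\tau=4\kappa^2\lambda/\mu$. Then
$$\|x^k-x^*\|^2\le\kappa^2D^2(1-1/\tau)^k.$$

(c) Let $D,G$ be as in (a), and let $\eta=0$. Suppose the solution is unique and (2.2) holds. Take $\tau_k=\tau\ge32\lambda\kappa^2(1+\theta)^2/L$. Then
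$$\|x^k-x^*\|^2\le\frac{4\kappa^2(1+\theta)^2GD}{L}\Big(1-\frac1{2\tau}\Big)^k.$$

*Proof.* (a) Multiplying (4.3) by $(k+1)(k+2)$ gives
$$(k+1)(k+2)\Phi_u(z^{k+1})\le k(k+1)\Phi_u(z^k)+8\lambda\kappa^2D^2.$$
Sum these inequalities and take the supremum over $u$.

(b) By (3.1), $\Phi_{z^*}(z)\ge\frac\mu2\|z-z^*\|^2$. Thus $\Phi_{z^*}(z^k)\le\Phi_{z^*}(z^0)$ implies $\|z^k-z^*\|\le D$ and $\|h(z^k)\|\le G$. Also $\tau\ge1$ and $\eta\tau\le\lambda$. By induction, Lemma 4.1 applies at every step with $u=z^*$, and the last term in (4.3) is zero. Hence $\Phi_{z^*}(z^k)\le(1-1/\tau)^k\Phi_{z^*}(z^0)$, which gives the claim.

(c) Set $\beta=L/(2(1+\theta)^2)$. We use a smoothed gap centered at the solution, as Fercoq (2023) does for primal-dual methods:
$$\Omega(z)=\sup_{u\in Z}\Big\{\Phi_u(z)-\frac\beta2\|u-z^*\|^2\Big\}.$$
Take $u=P_Z(z-h(z)/L)$ and $r=z-u$. The projection inequality gives $\langle h(z),r\rangle\ge L\|r\|^2$. The Lipschitz bound on $h$ then gives $\Phi_u(z)\ge\frac L2\|r\|^2$. By (2.2), $\|u-z^*\|\le(1+\theta)\|r\|$. Therefore
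$$\Omega(z)\ge\tfrac L4\|r\|^2\ge\tfrac\beta2\|z-z^*\|^2. \tag{4.4}$$

For every $u\in Z$, the last term in (4.3) is at most
$$\frac\beta{4\tau}\big(\|z^k-z^*\|^2+\|u-z^*\|^2\big).$$
Subtract $\frac\beta2\|u-z^*\|^2$ from both sides of (4.3) and take the supremum. Using (4.4),
$$\Omega(z^{k+1})\le\Big(1-\frac1\tau\Big)\Omega(z^k)+\frac\beta{4\tau}\|z^k-z^*\|^2\le\Big(1-\frac1{2\tau}\Big)\Omega(z^k).$$
The claim follows from (4.4) and $\Omega(z^0)\le GD$. ∎

Proposition 2.1(b) gives the following consequence.

**Corollary 4.1.** Suppose $F$ has a monotone representation with $h$ affine and $Z$ a polytope, and the solution is unique. Then Algorithm 4.1 converges linearly from every starting point, provided $\lambda$ and then the constant $\tau$ are chosen large enough.

### 4.2 Games

The next proof combines the tree construction for swap regret of Dagan et al. (2024) and Peng and Rubinstein (2024) with the uniqueness argument for correlated equilibria of Ui (2008).

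**Theorem 4.2.** Let $F$ have a monotone representation on $X=X_1\times\dots\times X_m$, with $\mu>0$, $\operatorname{diam}Z\le D$ and $\|h\|\le G$ on $Z$. Suppose that $g(x)=(g^1(x_1),\dots,g^m(x_m))$, and that the $i$th block of $h$ is $\nabla_{z_i}\ell_i$ for a $C^2$ loss $\ell_i$. Then a point within distance $\varepsilon$ of the solution can be computed from a number of values of $F$ that depends only on $\varepsilon,m,\kappa,\gamma,L,\mu,G,D$.

*Proof.* Let $C$ denote constants depending on these quantities other than $\varepsilon$, and fix an integer $d\ge2$. We describe strategies by their images under $g$, although only their preimages are stored.

Against a finite mixture of opposing strategies, player $i$ has an expected loss that is $\mu$-strongly convex and $G$-Lipschitz in $z_i$. Its gradient in $x_i$ is an average of values of $F$. Theorem 4.1(b), with $A=0$, finds its minimizer to within $1/d$ in $C\log d$ gradient steps.

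Traverse the complete $d$-ary tree of depth $d$ in depth-first order. On entering a node $\nu$ other than the root, player $i$ selects a strategy $a_{i\nu}$ by the rule below. At a leaf, the players choose independently and uniformly among their $d$ strategies along the path from the root. Each player then has an expected loss as a function of their own strategy. Let $\ell_{i\nu}$ be the average of these functions over the leaves below $\nu$.

The strategy $a_{i\nu}$ is chosen within $1/d$ of the minimizer of the sum of $\ell_{i\nu'}$ over the earlier siblings $\nu'$ of $\nu$. It is arbitrary if there are none. The whole traversal uses at most $Cd^{2d+m}$ values of $F$.

Fix $i$ and a node $\nu$ with children $\nu_1,\dots,\nu_d$. Let $y_j$ minimize $\sum_{l\le j}\ell_{i\nu_l}$. Induction on $j$ gives
$$\sum_{l\le j}\ell_{i\nu_l}(y_l)\le\sum_{l\le j}\ell_{i\nu_l}(y_j).$$
The optimality conditions give $\|y_j-y_{j-1}\|\le G/(\mu j)$ for $j\ge2$. Consequently,
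$$\frac1d\sum_{j=1}^d\ell_{i\nu_j}(a_{i\nu_j})\le\min\ell_{i\nu}+\frac{C\log d}d.$$

Let $b_l$ be the average of $\min\ell_{i\nu}$ over the nodes of depth $l$. Let $\pi$ be the average of the joint distributions at the leaves. Under $\pi$, player $i$ has expected loss at most $d^{-1}\sum_{l=1}^db_{l-1}+C\log d/d$. If that player replaces $z_i$ by any feasible function of $z_i$, the expected loss is at least $d^{-1}\sum_{l=1}^db_l$. Since $b_0-b_d\le GD$, the gain is at most $C\log d/d$.

Apply this to the replacements $z_i\mapsto z_i-(\mu/L)(z_i-z_i^*)$, one player at a time. At each $z$, the sum of the gains is at least
$$\frac\mu L\langle h(z),z-z^*\rangle-\frac{\mu^2}{2L}\|z-z^*\|^2\ge\frac{\mu^2}{2L}\|z-z^*\|^2.$$
Hence the mean of $x$ under $\pi$ is within $C\sqrt{\log d/d}$ of $x^*$. Choose $d$ accordingly. ∎

## 5 Hard test problems

In this section, a *constant* is a positive number independent of $n$ and of the number and choice of the vectors $w_j$ and $v$ below. A smooth map is *controlled* if it and each of its derivatives are bounded by constants, which may depend on the order. A map $U:\mathbb R^n\to\mathbb R^n$ is *standard* if $U-\mathrm{id}$ is controlled and vanishes outside a ball of constant radius about the origin.

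Sums, products and compositions of controlled maps are controlled. Compositions of standard maps are standard. The inverse of a standard diffeomorphism is standard if the inverse Jacobian is bounded by a constant.

Fix a smooth even function $\chi:\mathbb R\to[0,1]$, nonincreasing on $[0,\infty)$, with $\chi=1$ on $[-1,1]$, $\chi=0$ outside $(-2,2)$, and $|\chi'|\le2$.

### 5.1 A field with a hidden path

Call a list of unit vectors *nearly orthogonal* if all pairwise inner products have absolute value at most $1/16$.

**Lemma 5.1.** There is a constant $c_0<1$ with the following property. Each nearly orthogonal list $w_1,\dots,w_N$, with $N\ge6$, determines a standard map $W_N$ equal to the identity for $\|x\|\ge2$. If $6\le M\le N$ and
$$\langle w_i,x\rangle<1/8\qquad(M-6<i\le N), \tag{5.1}$$
then $\|W_N(x)\|\ge c_0$, and $W_N$ agrees near $x$ with the map $W_M$ determined by $w_1,\dots,w_M$.

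*Proof.* **The curve.** Let $e_1,e_2,\dots$ be the standard basis of $\ell^2$. Take the polygonal curve that equals $se_1$ for $s\le1$ and passes through $e_j$ at $s=j$. Convolve it with a smooth even probability density supported in $[-1/4,1/4]$. Call the result $\Gamma(s)$, and let $\Sigma(s)$ be the sum of its coordinates. Then:

- For $s\le3/4$, we have $\Gamma(s)=se_1$ and $\Sigma(s)=s$.
- For $s\ge3/4$, the coordinates are nonnegative, and $\Gamma_j(s)=0$ unless $|j-s|<5/4$. Also $3/4\le\Sigma\le1$ and $\Sigma'\ge0$. In particular, some coordinate is at least $1/4$.
- We have $\sum_jj\,\Gamma_j(s)=s$, so $\Gamma$ is an injective immersion.
- For $s\ge2$, increasing $s$ by one shifts the coordinates by one place.

For $s\ge3/4$, the signs of $\Sigma$ and $\Sigma'$ show that $\Gamma'$ is never a nonpositive multiple of $\Gamma$. Parameters in $[-1,\infty)$ at distance at least $4$ give disjoint supports. Compactness and the shift property therefore give a constant $c_1\le1$ such that
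$$\|\Gamma(s)-\Gamma(s')\|\ge2c_1\min\{1,|s-s'|\}\qquad(s,s'\ge-1),$$
$$\|a\Gamma(s)+b\Gamma'(s)\|\ge2c_1(a+b)\qquad(s\ge3/4,\ a,b\ge0).$$

Define $r(s)=\sum_j\Gamma_j(s)w_j$ for $-1\le s\le N-2$. This curve is controlled and lies in the unit ball. The vectors in the two inequalities have at most six nonzero coordinates. Any Gram matrix of at most six of the $w_j$ has least eigenvalue at least $11/16$. Thus both inequalities hold for $r$, with $c_1$ in place of $2c_1$. In particular, $\|r'\|\ge c_1$.

Choose a small constant $\rho\le c_1/64$. Suppose $x$ is at distance less than $4\rho$ from the curve. The parameters with $\|x-r(s)\|<4\rho$ span an interval of length at most $8\rho/c_1$. On that interval, the second derivative of $\frac12\|x-r(s)\|^2$ is
$$\|r'\|^2-\langle x-r,r''\rangle\ge c_1^2/2$$
if $\rho$ is small enough. Hence the nearest parameter $s=s(x)$ is unique and continuous. Wherever it is not an endpoint, the implicit function theorem shows that it is smooth, with derivatives bounded by constants. There, $y=x-r(s)$ is orthogonal to $r'(s)$.

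**The field.** Let $\omega$ be a controlled cutoff with values in $[0,1]$, equal to $1$ on $[-1/2,N-4]$ and supported in $[-3/4,N-3]$. In the tube of radius $4\rho$, set
$$W_N(x)=x+\omega(s)\Big[\chi\big(\|y\|/\rho\big)\big(\Sigma(s)r'(s)-r(s)\big)-2\chi\big(2\|y\|/\rho\big)r'(s)\Big].$$
Elsewhere set $W_N(x)=x$. This map is standard and is the identity for $\|x\|\ge2$.

If $\|x-r(s)\|<4\rho$ and $s\ge1$, then some index $i>s-5/4$ satisfies
$$\langle w_i,x\rangle\ge\tfrac14-\tfrac1{16}-4\rho\ge\tfrac18.$$
So (5.1) places $x$ at distance at least $4\rho$ from $r([M-4,N-2])$. The curves and cutoffs for $M$ and $N$ agree up to parameter $M-4$, if we use the same rising part of $\omega$. Thus $W_N=W_M$ near $x$.

It remains to bound $\|W_N(x)\|$ under (5.1). Suppose first that $x$ is at distance at least $2\rho$ from the curve, or that $s(x)=-1$. Then $W_N(x)=x$ and $\|x\|\ge2\rho$. Otherwise $-1<s<N-4$ and $\|y\|<2\rho$, and there are two cases.

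If $s\le3/4$ or $\|y\|\le\rho$, then
$$W_N(x)=y+\big[\Sigma(s)-2\omega(s)\chi(2\|y\|/\rho)\big]r'(s).$$
The two terms are orthogonal. Either $\|y\|\ge\rho/2$, or the bracket is at most $-1/2$. In both situations the norm is at least $\rho/2$.

If $s>3/4$ and $\|y\|>\rho$, then $W_N(x)=y+(1-a)r+a\Sigma r'$ for some $a\in[0,1]$. Its norm is at least $3c_1/4-2\rho\ge\rho/2$. We may take $c_0=\rho/2$. ∎

### 5.2 Disguising a strongly monotone problem

The idea is to send the central part of a hyperplane $v^\perp$ onto a sphere. The strongly monotone field $h(z)=z$ is normal to the sphere, so it contributes nothing tangentially. A shear then conceals its normal component.

**Proposition 5.1.** Let $W$ be standard and equal to the identity for $\|x\|\ge2$, and let $0<c_0<1$. There are constants $\delta,\sigma,\mu,R$ and a smooth function $\alpha\ge\delta$ with the following property. They depend only on $c_0$ and on the bounds for $W$.

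For every unit vector $v$, there are standard maps $f$ and $g$, equal to the identity for $\|x\|\ge R$, such that $g$ has a standard inverse and $f\circ g^{-1}$ is $\mu$-strongly monotone. Moreover, $F=g'^{\,T}f$ agrees with $\alpha W$ near every $x$ for which either $\|x\|>R$ or
$$\|W(x)\|\ge c_0,\qquad|\langle v,x\rangle|<\sigma,\qquad|\langle v,W(x)\rangle|<\sigma. \tag{5.2}$$

*Proof.* For any field $F$ and diffeomorphism $g$, put $f=g'^{-T}F$ and
$$Q_{F,g}[u]=\langle F'u,u\rangle-\langle f,g''[u,u]\rangle.$$
By (2.1), this equals $\langle(h'\circ g)g'u,g'u\rangle$ for $h=f\circ g^{-1}$. To obtain strong monotonicity, it therefore suffices to bound $Q_{F,g}[u]$ below by a constant times $\|u\|^2$. Write $x=y+tv$ with $y\perp v$.

**Step 1: bending the hyperplane.** Choose a smooth function $\vartheta_0$ with $\vartheta_0(s)=16-s$ for $s\le9$, with $-1\le\vartheta_0'\le0$, and constant for $s\ge10$. Set
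$$\vartheta(s)=\chi(s/100)\sqrt{\vartheta_0(s)},\qquad\psi(x)=\vartheta(\|x\|^2),\qquad a(x)=1+(\vartheta^2)'(\|x\|^2).$$
Then $0\le\psi\le4$, $0\le a\le1$, and $\nabla\frac12(\|x\|^2+\psi(x)^2)=a(x)x$. For $\|x\|\le3$ we have $a=0$. For $\|x\|\ge15$ we have $\psi=0$ and $a=1$.

For a small constant $\delta\le1$, define
$$\alpha(x)=a(x)+\delta\chi(\|x\|/15),\qquad V=\alpha W.$$
Thus $\alpha\ge\delta$. Since $a=0$ wherever $W(x)\ne x$,
$$V(x)=a(x)x+\delta\chi(\|x\|/15)W(x).$$
Put
$$g_1(x)=x+\chi(t/20)\psi(y)v,\qquad F_1=g_1'^{\,T}g_1+\delta\chi(\|x\|/15)W.$$
The map $g_1$ preserves $y$, and $\partial_t\langle g_1,v\rangle\ge3/5$. It is therefore a standard diffeomorphism with a standard inverse. As $Q$ is linear in the field,
$$Q_{F_1,g_1}[u]\ge\|g_1'u\|^2-C\delta\|u\|^2.$$
Fix $\delta$ so that this is at least a constant times $\|u\|^2$, and so that $\delta\|W(x)\|\le1$ for $\|x\|\le2$.

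For $|t|\le20$, we have $\|g_1\|^2=\|y\|^2+(t+\psi(y))^2$. Taking half the gradient at $t=0$ gives
$$F_1(y)=V(y)+\psi(y)v.$$

**Step 2: concealing the normal component.** Let $c_2=\delta c_0/8$. For $y\perp v$, define
$$\beta(y)=V(y)-\langle v,V(y)\rangle v,\qquad\zeta(y)=\chi\big(\|\beta(y)\|/c_2\big),\qquad b=-(1-\zeta)\,\psi\,\frac{\beta}{\|\beta\|^2}.$$
The field $b$ is extended by zero where $\beta=0$. It is controlled, is tangent to $v^\perp$, and vanishes for $\|y\|\ge15$.

Let $S(x)=x+t\,\chi(t/\sigma_1)b(y)$, where the constant $\sigma_1$ satisfies $2\sigma_1\|b'\|\le1/2$. The map $S$ preserves $t$. For each $t$, its derivative in $y$ is within $1/2$ of the identity. Thus $S$ is a standard diffeomorphism with a standard inverse. Put
$$g_2=g_1\circ S,\qquad F_2=S'^{\,T}(F_1\circ S),\qquad f_2=g_2'^{-T}F_2.$$
This leaves the map $h$ unchanged. Hence $Q_{F_2,g_2}[u]\ge\mu_2\|u\|^2$ for a constant $\mu_2$.

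At $t=0$, we have $S'=I+bv^T$ and $\langle b,F_1\rangle=-(1-\zeta)\psi$. Therefore
$$F_2(y)=V(y)+\zeta(y)\psi(y)v. \tag{5.3}$$
We claim that
$$\|F_2(y)\|\ge c_2\qquad(y\perp v). \tag{5.4}$$
This is clear if $\|\beta(y)\|\ge c_2$. Otherwise $\zeta(y)=1$. Also $\|y\|<2$, because $\beta(y)=\alpha(y)y$ for $\|y\|\ge2$. Then $\psi(y)>3$ and $\|V(y)\|\le1$, which proves (5.4).

**Step 3: matching on a slab.** Define
$$E(x)=V(x)+\chi(t)\zeta(y)\psi(y)v-F_2(x).$$
This map is controlled, and by (5.3) it vanishes for $t=0$. Choose a constant $R\ge60$ such that, for $\|x\|\ge R/2$, we have $E=0$ and both $F_2$ and $g_2$ are the identity.

For $K\ge1$ and $\sigma>0$, let $q''(t)=\chi(t/(2\sigma))$ with $q(0)=q'(0)=0$. Define
$$F=F_2+\chi(t/\sigma)E,\qquad g=g_2-Kq(t)\,\chi(2\|x\|/R)\,f_2,\qquad f=g'^{-T}F.$$
Nothing changes for $\|x\|\ge R$, so we work in the ball $\|x\|\le R$. We assume $K\sigma$ is sufficiently small. The constants $C$ and $c_3$ below are independent of $K$ and $\sigma$.

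In this ball, $|q|+|q'|\le C\sigma$. Hence $\|g'-g_2'\|\le CK\sigma$. The Jacobian of $g\circ g_2^{-1}$ is then within $1/2$ of the identity everywhere, so $g$ is a diffeomorphism with bounded inverse Jacobian. Also $\|F-F_2\|\le C\sigma$, and therefore $\|f-f_2\|\le CK\sigma$. By (5.4),
$$\langle f,f_2\rangle\ge c_3>0\qquad\text{for }|t|\le4\sigma. \tag{5.5}$$

Let $U=\{|t|\le2\sigma,\ \|x\|\le R/2\}$ and $u_0=\langle v,u\rangle$. The difference $F-F_2$ is supported in $U$. There, $E$ and its derivatives along $v^\perp$ have norm at most $C\sigma$. Consequently,
$$\|(F'-F_2')u\|\le C\,\mathbf 1_U|u_0|+C\sigma\|u\|.$$
Similarly,
$$\big\|g''[u,u]-g_2''[u,u]+Kq''(t)\chi(2\|x\|/R)\,u_0^2f_2\big\|\le CK\sigma\|u\|^2.$$
The factor $q''(t)\chi(2\|x\|/R)$ is nonnegative, equals $1$ on $U$, and vanishes for $|t|\ge4\sigma$. Together with (5.5), these estimates give
$$Q_{F,g}[u]\ge(\mu_2-CK\sigma)\|u\|^2+\mathbf 1_U\big(Kc_3u_0^2-C|u_0|\,\|u\|\big).$$
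First fix $K\ge\max\{1,C^2/(c_3\mu_2)\}$. The last bracket is then at least $-\mu_2\|u\|^2/4$. Next choose $\sigma$ small enough for the preceding estimates, with $CK\sigma\le\mu_2/4$. We obtain $Q_{F,g}[u]\ge\mu_2\|u\|^2/2$ everywhere.

Finally, suppose $x$ satisfies (5.2). Near $x$ we have $F=V+\chi(t)\zeta\psi v$. The component of $V(x)$ orthogonal to $v$ has norm at least $\delta(c_0-\sigma)$. Since $V$ is Lipschitz,
$$\|\beta(y)\|\ge\delta c_0-C\sigma>2c_2,$$
provided $\sigma$ was chosen small enough. Thus $\zeta$ vanishes near $y$, and $F=V=\alpha W$ near $x$. For $\|x\|>R$, both fields are the identity. ∎

### 5.3 The exponential separation

A *query* to $F$ at $x$ returns the germ of $F$ at $x$, and hence its value and all its derivatives. Queries may be adaptive and may be made anywhere in $\mathbb R^n$. Methods are assumed measurable, and computation between queries is unrestricted.

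For comparison, let $\phi$ be the Fischer–Burmeister function, and put
$$\Theta=\tfrac12\sum_i\phi(f_i,g_i)^2,\qquad p_i=(\phi\,\partial_a\phi)(f_i,g_i).$$
The method of Tawhid et al. moves along $d=-g'^{-1}p$. It reduces $s$ from $1$ by a fixed factor until
$$\Theta(x+sd)\le(1-\sigma_0s^2)\Theta(x), \tag{5.6}$$
where $\sigma_0\in(0,1)$ is fixed.

**Theorem 5.1.** There are absolute constants $\kappa,\gamma,L,\mu,R,c>0$ such that, for every sufficiently large $n$, there are a point $x^0$ and a family of smooth pairs $(f,g)$ on $\mathbb R^n$ with the following properties.

(a) Each pair is a monotone representation of $F=g'^{\,T}f$ on $X=Z=\mathbb R^n_+$, with these constants. The unique solution satisfies $\|x^*-x^0\|\le R$. For each $j\ge1$, the $j$th derivatives of $f$, $g$, $g^{-1}$ and $F$ are bounded independently of $n$.

(b) Every randomized method making at most $e^{cn}$ queries to $F$ fails on some member of the family. With probability at least $1-e^{-cn}$, its output is at distance at least $c$ from $x^*$.

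(c) On every member, the method of Tawhid et al. started at $x^0$ satisfies $\|x^k-x^*\|\le C\varrho^k$. Here $C$ and $\varrho<1$ depend only on the two line-search parameters.

*Proof.* (a) For nearly orthogonal $w_1,\dots,w_N$ and a unit vector $v$, apply Proposition 5.1 to $W_N$. The constants and the function $\alpha$ are common to all these choices.

Let $x^0=R'(1,\dots,1)$, where $R'>R$ is a constant chosen in part (c). Replace the pair by
$$f(x-x^0),\qquad x^0+g(x-x^0).$$
The new $g$ is a bijection equal to the identity outside a ball in the open orthant. It therefore maps the orthant onto itself. By strong monotonicity, $f$ has exactly one zero. That zero lies in the ball and is the unique solution. The derivative bounds hold because the original maps are standard.

(b) We undo the translation. It suffices to bound the success probability of each deterministic method on a random member of the family. Let the method make $T$ queries, and regard its output as query $T+1$. Put $N=6(T+1)$. Choose $w_1,\dots,w_N,v$ independently and uniformly on the sphere. If the $w_j$ are not nearly orthogonal, use an arbitrary member of the family.

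Consider a simulated run in which the $k$th query $x_k$ is answered by the germ of $\alpha W_{6k}$. If $w_1,\dots,w_{6k}$ are not nearly orthogonal, take $W_{6k}$ to be the identity. In this run, $x_k$ depends only on $w_1,\dots,w_{6k-6}$. Both $x_k$ and $W_{6k}(x_k)$ are independent of $v$.

Call the outcome *good* if the $w_j$ are nearly orthogonal and, for every $k\le T+1$ with $\|x_k\|\le R$,
$$\langle w_i,x_k\rangle<\tfrac18\quad(i>6k-6),\qquad|\langle v,x_k\rangle|<\sigma,\qquad|\langle v,W_{6k}(x_k)\rangle|<\sigma.$$
There are at most $2N^2$ conditions. Each concerns a random unit vector and an independent vector whose norm is bounded by a constant. By Proposition 2.1(d), the outcome fails to be good with probability at most $4N^2e^{-c'n}$, for a constant $c'$.

Suppose the outcome is good. Lemma 5.1 and Proposition 5.1 show that $F=\alpha W_N=\alpha W_{6k}$ near $x_k$. This also holds when $\|x_k\|>R$, since all three fields are then the identity. By induction, the true run equals the simulated run. Furthermore, $\|F(x_k)\|\ge\delta c_0$ for every $k$.

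Since $F(x^*)=0$ and $F$ is Lipschitz with an absolute constant, the output is at least a constant distance from $x^*$. Choosing $c$ small enough proves (b).

(c) Return to the translated pair. Proposition 2.1(a) and (c) give
$$\|x-x^*\|\le C\sqrt{\Theta(x)}. \tag{5.7}$$
Since $|\phi(a,b)|\le2|a|$ for $b\ge0$, the value $\Theta(x^0)$ is bounded independently of $n$ and $R'$. The initial level set therefore lies in a ball about $x^0$ whose radius is independent of both. On that ball, $|f_i|\le C$ and $g_i\ge R'-C$.

Fix $R'$ so that $g_i\ge|f_i|+1$ there. Then $1/4\le\partial_a\phi(f_i,g_i)\le2$, so
$$\|p\|^2\ge\Theta/8,\qquad\|d\|^2\le8\kappa^2\Theta.$$
Put $q_i=(\phi\,\partial_b\phi)(f_i,g_i)$. We have $\nabla\Theta=f'^{\,T}p+g'^{\,T}q$ and $p_iq_i\ge0$. Hence
$$\langle\nabla\Theta,d\rangle=-\langle p,h'p\rangle-\langle p,q\rangle\le-\mu\Theta/8.$$

The gradient of $\phi^2/2$ is positively homogeneous of degree one and smooth away from the origin, so it is globally Lipschitz. Thus $p$ and $q$ are Lipschitz with absolute constants, and they vanish at $x^*$. It follows that $\nabla\Theta$ is Lipschitz, uniformly in $n$, on any ball of constant radius about $x^0$. On the level set we obtain
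$$\Theta(x+sd)\le(1-\mu s/8+Cs^2)\,\Theta(x)\qquad(0\le s\le1).$$
So (5.6) holds for every $s\le\min\{1,\mu/(8C+8)\}$, and the accepted steps are bounded below independently of $n$. By (5.6), $\Theta$ decreases geometrically. Inequality (5.7) completes the proof. ∎

**Remark 5.1.** The exponent in (b) has the right order. On these problems, $\|F(x)\|$ lies between constant multiples of $\|x-x^*\|$. Minimizing it over a net of the ball reaches any fixed accuracy with $e^{O(n)}$ evaluations.

**Remark 5.2.** Each $g$ maps the closed ball of radius $R$ about $x^0$ onto itself. The lower bound therefore also holds with this ball as the feasible set. By Theorem 4.2, no such bound holds in the setting of that theorem.

**Remark 5.3.** On the hard problems, $\kappa^2\eta/\mu\le2\kappa^2L/\mu$ is bounded by an absolute constant. So no method using only $F$ can extend the dimension-free guarantee of Theorem 4.1(b) from $\kappa^2\eta/\mu\le1/4$ to an arbitrary constant bound.

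## Final remarks

Relative monotonicity makes the pair $(f,g)$ tractable, but the equivalent problem for $F=g'^{\,T}f$ can be exponentially harder. This distinguishes hidden monotonicity from hidden convexity. When the skew part of $h'$ is constant, the skew part of $F'$ supplies enough information to replace knowledge of $g$.

The results are theoretical, and we report no computations. The constants in Theorem 5.1 have not been optimized. Algorithm 4.1 needs bounds on the constants of the representation, and each iteration solves a strongly monotone affine variational inequality. Its guarantees for $\mu=0$ require a bounded feasible set.

The following questions remain.

- Can the bound in Theorem 4.2 be made polynomial in the condition numbers and $1/\varepsilon$?
- Must the threshold on $\eta/\mu$ for dimension-free solvability depend on $\kappa$?
- Does Corollary 4.1 hold without uniqueness of the solution?
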